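\documentclass[11pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tX}{\widetilde{\mathcal{X}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}_x}

\begin{document}

\title{Constrained Occupation-Time Bounds for Stochastic Discrete-time
Systems by Induction on the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Constrained Occupation-Time Bounds by Induction}
\institute{}
\maketitle

\begin{abstract}
This paper gives short proofs of the barrier-certificate bounds of Xue, Wang
and Ong on the probability that a discrete-time system with i.i.d.\
disturbances visits a target at least $k$ times before leaving a safe set.
Their upper bound assumes a nonnegative dissipative barrier, and their two
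lower bounds assume bounded attractive barriers. The original proofs pass to
a switched system and apply optional stopping to scaled, compensated
processes. We show that each bound, written without denominators, serves as
its own induction hypothesis. Conditioning on the first disturbance then
proves all three theorems, and their infinite-horizon versions, with the
original assumptions and constants. No auxiliary process or martingale
theory is needed.

\keywords{Quantitative verification \and Barrier certificates \and
Occupation time \and Dynamic programming.}
\end{abstract}

\section{Introduction}
\label{sec:intro}

The probability that a stochastic discrete-time system meets a specification
can seldom be computed exactly. Barrier certificates bound it by means of a
function of the state that satisfies a one-step inequality. For safety and
reach-avoid specifications this method is well
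developed~\cite{kushner,prajna,steinhardt,xue}.

Tasks such as inspection or recharging, however, call for many visits to a
region. The relevant quantity is then the \emph{constrained occupation time},
the number of visits to a target made before the first exit from a safe set.
Xue, Wang and Ong~\cite{xwo} introduced multiplicative barriers for this
quantity and proved one upper bound and two lower bounds on its tail. They
first freeze the system outside the safe set and show that the count is
preserved. For each theorem they then scale the barrier along the trajectory,
subtract a compensator to obtain a super- or submartingale, and stop it at the
$k$-th visit or at the horizon. The bound follows from optional stopping,
combined with Markov's inequality or with a decomposition of the stopped
expectation.

In this paper we prove the same theorems without these constructions. After
one step, the system faces the same problem from a new state, with a shorter
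horizon and with either $k$ or $k-1$ visits to make. The bounds of~\cite{xwo}
reproduce themselves under this reduction, so we can induct on the statements
directly. The barrier conditions and the three theorems are due
to~\cite{xwo}. What we add is the following.

\begin{enumerate}
\item \textbf{Direct proofs at full strength.} Each theorem follows from a
check of the cases where the probability is trivially $0$ or $1$, and one use
of the barrier inequality. For the upper bound this takes a single display.
The infinite-horizon bounds are obtained as limits; as in~\cite{xwo}, the
first two require zero additive drift.
\item \textbf{Two refinements.} Under the same hypotheses, the same inductions
replace the drift term of the upper bound, which grows exponentially with the
horizon, by one that grows at most linearly. They also give a version of the
first lower bound whose drift term does not depend on the horizon.
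\end{enumerate}

\subsection*{Related Work}

\noindent\textbf{Martingale Methods.}
Supermartingale bounds on exit probabilities go back at least to
Kushner~\cite{kushner}, and they underlie stochastic barrier certificates on
infinite~\cite{prajna} and finite~\cite{steinhardt} horizons. Xue~\cite{xue}
obtains two-sided finite-horizon bounds by iterating barrier inequalities
along a switched system. For repeated visits, Wang et al.~\cite{wang} use
certificates on a state space enlarged by a counter, while the barriers
of~\cite{xwo} depend on the state alone. Xue and Ong~\cite{xo} give a
continuous-time counterpart, which we do not treat.

\smallskip
\noindent\textbf{Dynamic Programming.}
Safety and reach-avoid probabilities satisfy first-step
recursions~\cite{abate,summers}. Our Lemma~\ref{lem:step} is this standard
recursion with a visit count added. The idea of justifying a barrier by
induction along such a recursion is also known. Laurenti and
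Lahijanian~\cite{laurenti} use it for safety, and Chen, Li and
Yin~\cite{chen} use it for safety and reach-avoid. These two papers are the
closest to ours in method, but they concern single events. Here the threshold
$k$ changes during the induction, and the multiplicative weight in the barrier
condition pays for that change. For the bounds of~\cite{xwo} we know of no
earlier proofs other than the original ones.

\smallskip
Section~\ref{sec:pre} sets up the problem and the recursion.
Section~\ref{sec:main} proves the bounds, Section~\ref{sec:ex} illustrates the
refinements, and Section~\ref{sec:con} concludes.

\smallskip
\noindent\textbf{Notations}: We write $\mathbb{N}=\{0,1,2,\dots\}$ and
$\ind_A$ for the indicator of a set or event $A$. Empty sums are zero.

\section{Preliminaries}
\label{sec:pre}

This section describes the model and the one fact about it that the proofs
use.

\subsection{Problem Formulation}

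Consider the system
\begin{equation}
X_{t+1}=f(X_t,d_t),\qquad t\in\mathbb{N},
\end{equation}
where the disturbances $d_t$ are i.i.d.\ with values in
$\mathcal{D}\subseteq\mathbb{R}^m$ and
$f:\mathbb{R}^n\times\mathcal{D}\to\mathbb{R}^n$ is measurable. We write
$\mathbb{P}_x$ and $\Ex$ for probability and expectation when $X_0=x$. Fix a
measurable safe set $\cX\subseteq\mathbb{R}^n$ and a measurable target
$\cT\subseteq\cX$. Barriers are defined on a set $\tX$ containing
$\cX\cup f(\cX\times\mathcal{D})$.

The constrained occupation time over a horizon
$N\in\mathbb{N}\cup\{\infty\}$ is
\begin{equation}
N_{\cT}(N):=\sum_{t=0}^{N}\ind_{\cT}(X_t)\,\ind_{\{X_0,\dots,X_t\in\cX\}}.
\end{equation}

\begin{problem}
For an integer $k\ge1$ and $x\in\tX$, find upper and lower bounds on
\[
p_N^k(x):=\mathbb{P}_x\big(N_{\cT}(N)\ge k\big).
\]
\end{problem}

The theorems of~\cite{xwo} are phrased in terms of the number of visits made
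by a trajectory frozen at its first exit from $\cX$. That number equals
$N_{\cT}(N)$ on every path, since the frozen state lies outside $\cT$. They
are therefore statements about $p_N^k(x)$.

\subsection{The First-Step Recursion}

Throughout the paper,
\[
k':=k-\ind_{\cT}(x)
\]
is the number of visits still needed after time $0$. It is not random.

\begin{lemma}
\label{lem:step}
For $N\in\mathbb{N}$, $k\ge1$ and $x\in\tX$, exactly one of the following
cases occurs.
\begin{description}
\item[(S) Success:] $k'=0$, that is, $k=1$ and $x\in\cT$. Then $p_N^k(x)=1$.
\item[(F) Failure:] $k'\ge1$, and $N=0$ or $x\notin\cX$. Then $p_N^k(x)=0$.
\item[(C) Continuation:] $k'\ge1$, $N\ge1$ and $x\in\cX$. Then $X_1\in\tX$ and
\begin{equation}
\label{eq:step}
p_N^k(x)=\Ex\big[p_{N-1}^{k'}(X_1)\big].
\end{equation}
\end{description}
Moreover, $p_N^k(x)\to p_\infty^k(x)$ as $N\to\infty$.
\end{lemma}

\begin{proof}
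Time $0$ contributes $\ind_{\cT}(x)$ to the count. In case (S) this suffices.
In case (F) it does not, and no later time contributes. In case (C) the later
times contribute the constrained occupation time, over horizon $N-1$, of the
trajectory started at $X_1=f(x,d_0)$ and driven by $d_1,d_2,\dots$.
Integrating over these disturbances first gives~\eqref{eq:step}, by Fubini's
theorem. Finally, the events $\{N_{\cT}(N)\ge k\}$ increase to
$\{N_{\cT}(\infty)\ge k\}$. \qed
\end{proof}

\section{Verification of Constrained Occupation Time by Induction}
\label{sec:main}

Subsection~\ref{sub:upper} treats the upper bound and
Subsection~\ref{sub:lower} the lower bounds. Each proof is an induction on
$N$, carried out for all $k\ge1$ and $x\in\tX$ at once. Cases (S) and (F)
cover $N=0$, and the induction hypothesis is used only in case (C).

\subsection{Upper Bounds from Dissipative Barriers}
\label{sub:upper}

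The bound below involves the barrier only through the function
$\widetilde v$, whose one-step expectation is exactly what the barrier
condition controls.

\begin{theorem}[Upper Bounds; Theorem 1 of~\cite{xwo}]
\label{thm:upper}
Let $\alpha\in(0,1)$ and $\beta\ge0$, and let $v:\tX\to[0,\infty)$ be
measurable. Put $\rho:=\alpha^{-\ind_{\cT}}$ and
$\widetilde v:=\alpha\rho v$, so that $\widetilde v=v$ on $\cT$ and
$\widetilde v=\alpha v$ elsewhere. Assume:
\begin{enumerate}
\item \textbf{Barrier condition:}
$\Ex[\widetilde v(X_1)]\le\alpha v(x)+\beta$ for all $x\in\cX$.
\item \textbf{Target condition:} $v\ge1$ on $\cT$.
\end{enumerate}
Then, for all $N\in\mathbb{N}$, $k\ge1$ and $x\in\tX$,
\begin{equation}
\label{eq:upper}
p_N^k(x)\le
\Big(\rho(x)v(x)+\frac{\beta}{\alpha}\sum_{t=1}^{N}\alpha^{-t}\Big)\alpha^k.
\end{equation}
If $\beta=0$, then also $p_\infty^k(x)\le\rho(x)v(x)\alpha^k$.
\end{theorem}

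\begin{proof}
The right side of~\eqref{eq:upper} is nonnegative, which settles (F). In case
(S) it is at least $v(x)\ge1$. In case (C), the recursion~\eqref{eq:step}, the
induction hypothesis and the barrier condition give
\[
p_N^k(x)
\le\alpha^{k'-1}\Big(\Ex[\widetilde v(X_1)]
      +\beta\sum_{t=1}^{N-1}\alpha^{-t}\Big)
\le\alpha^{k'}\Big(v(x)+\beta\sum_{t=1}^{N}\alpha^{-t}\Big).
\]
Since $\alpha^{k'}=\rho(x)\alpha^k\le\alpha^{k-1}$, this
proves~\eqref{eq:upper}. For $\beta=0$, let $N\to\infty$. \qed
\end{proof}

\begin{remark}[Linear growth in the horizon]
\label{rem:upper}
For $\beta>0$ the drift term in~\eqref{eq:upper} grows exponentially with
$N$. Under the same hypotheses, each of its summands can be capped at $\beta$:
\begin{equation}
\label{eq:capped}
p_N^k(x)\le\rho(x)v(x)\alpha^k+\beta\sum_{t=1}^{N}\min\{1,\alpha^{k-1-t}\}.
\end{equation}
Cases (S) and (F) are unchanged. In case (C) we have $\alpha^{k'-1}\le1$, so
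\begin{align*}
p_N^k(x)&\le\alpha^{k'-1}\big(\alpha v(x)+\beta\big)
   +\beta\sum_{t=1}^{N-1}\min\{1,\alpha^{k'-1-t}\}\\
&=\alpha^{k'}v(x)+\beta\sum_{t=1}^{N}\min\{1,\alpha^{k'-t}\},
\end{align*}
and we conclude as before.
\end{remark}

\subsection{Lower Bounds from Attractive Barriers}
\label{sub:lower}

The lower bounds of~\cite{xwo} are fractions, valid when the denominator is
positive. We induct on the inequality with the denominator cleared, which is
the one reached at the end of the proofs in~\cite{xwo}. It needs no positivity
assumption. It is also affine in the probability, so it can be averaged
using~\eqref{eq:step}.

\begin{theorem}[Lower Bounds; Theorem 2 of~\cite{xwo}]
\label{thm:lower}
Let $\alpha>1$, $\beta\le0$ and $\rho:=\alpha^{\ind_{\cT}}$. Let
$v:\tX\to\mathbb{R}$ be measurable with $M:=\sup_{\tX}|v|<\infty$. Assume:
\begin{enumerate}
\item \textbf{Barrier condition:}
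$\Ex[\rho(X_1)v(X_1)]\ge\alpha v(x)+\beta$ for all $x\in\cX$.
\item \textbf{Target condition:} $v\le1$ on $\cT$.
\item \textbf{Sink condition:} $v\le-\beta/(\alpha-1)$ on $\tX\setminus\cX$.
\end{enumerate}
Then, for all $N\in\mathbb{N}$, $k\ge1$ and $x\in\tX$, the probability
$p=p_N^k(x)$ satisfies
\begin{equation}
\label{eq:lower}
\rho(x)v(x)+\beta N\le\rho(x)\,p+M\alpha^{k-1-N}(1-p).
\end{equation}
Hence, whenever the denominator is positive,
\begin{equation}
\label{eq:lowerfrac}
p_N^k(x)\ge
\frac{\rho(x)v(x)+\beta N-M\alpha^{-(N-k+1)}}{\rho(x)-M\alpha^{-(N-k+1)}}.
\end{equation}
\end{theorem}

\begin{proof}
Note that $\rho(x)=\alpha^{k-k'}$. In case (S), \eqref{eq:lower} follows from
$v(x)\le1$ and $\beta\le0$. In case (F) with $N=0$, it follows from
$\rho(x)\le\alpha^{k-1}$. In case (F) with $x\notin\cX$, put
$w:=\max\{v(x),0\}$. Then $\beta\le-(\alpha-1)w$ by the sink condition, and
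Bernoulli's inequality gives
\[
v(x)+\beta N\le w\big(1-N(\alpha-1)\big)\le w\alpha^{-N}\le M\alpha^{k-1-N}.
\]

In case (C), apply~\eqref{eq:lower} to $(N-1,k',X_1)$, use
$\rho(X_1)\le\alpha$ on its right side, and take expectations. By the barrier
condition and~\eqref{eq:step},
\[
\alpha v(x)+\beta N\le\alpha p+M\alpha^{k'-N}(1-p).
\]
Multiply by $\rho(x)/\alpha=\alpha^{k-k'-1}$. This factor is at most $1$, so
it does not decrease the nonpositive term $\beta N$, and~\eqref{eq:lower}
follows. \qed
\end{proof}

\begin{corollary}[Infinite Horizon; Corollary 1 of~\cite{xwo}]
\label{cor:lower}
Under the hypotheses of Theorem~\ref{thm:lower} with $\beta=0$, we have
$p_\infty^k(x)\ge v(x)$ for all $k\ge1$ and $x\in\tX$.
\end{corollary}

\begin{proof}
Let $N\to\infty$ in~\eqref{eq:lower}. \qed
\end{proof}

\begin{remark}[Negative drift on an infinite horizon]
\label{rem:lower}
Theorem~\ref{thm:lower} remains true with $\beta N$ replaced by $-c_k$, where
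$c_k:=|\beta|\big(k-1+\frac{1}{\alpha-1}\big)$. Case (S) and the case $N=0$
are unchanged, and for $x\notin\cX$ the sink condition gives $v(x)-c_k\le0$.
Case (C) now requires
\[
\frac{\rho(x)}{\alpha}\big(|\beta|+c_{k'}\big)\le c_k .
\]
This is an equality for $x\in\cT$, and for $x\notin\cT$ it follows from
$|\beta|\le(\alpha-1)c_k$. Letting $N\to\infty$, we obtain, for $\beta<0$ as
well as for $\beta=0$,
\begin{equation}
\label{eq:leaky}
p_\infty^k(x)\ge v(x)-c_k/\rho(x).
\end{equation}
\end{remark}

The last theorem gives the target the weight $\alpha^2$ and allows positive
drift. Its drift term is
\[
\Lambda(\beta,j):=\frac{\beta}{\alpha-1}\big(1-\alpha^{-j}\big),
\qquad\text{which satisfies}\quad
\beta+\Lambda(\beta,j-1)=\alpha\Lambda(\beta,j).
\]
In~\cite{xwo} it is assumed that $k'\le N$. The induction leaves this range,
so we state the inequality with $\min\{k',N\}$ in place of $k'$.

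\begin{theorem}[Weighted Lower Bounds; Theorem 3 of~\cite{xwo}]
\label{thm:weighted}
Let $\alpha>1$, $\beta\ge0$ and $\rho:=\alpha^{2\cdot\ind_{\cT}}$. Let
$v:\tX\to\mathbb{R}$ be measurable with $M:=\sup_{\tX}|v|<\infty$, and assume
conditions 1--3 of Theorem~\ref{thm:lower} with this $\rho$ and $\beta$. Then,
for all $N\in\mathbb{N}$, $k\ge1$ and $x\in\tX$, with $p=p_N^k(x)$ and
$\ell:=\min\{k',N\}$,
\begin{equation}
\label{eq:weighted}
\rho(x)v(x)+\Lambda(\beta,\ell)
\le\alpha^{k+\ind_{\cT}(x)}\,p+M\alpha^{2k-2-N}(1-p).
\end{equation}
Hence, whenever $k'\le N$ and the denominator is positive,
\begin{equation}
p_N^k(x)\ge
\frac{\rho(x)v(x)+\Lambda(\beta,k')-M\alpha^{-(N-2k+2)}}
     {\alpha^{k+\ind_{\cT}(x)}-M\alpha^{-(N-2k+2)}}.
\end{equation}
\end{theorem}

\begin{proof}
Now $\rho(x)=\alpha^{2(k-k')}$. In case (S), \eqref{eq:weighted} holds because
$\ell=0$ and $v(x)\le1$. In case (F) with $N=0$, it holds because $\ell=0$ and
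$\rho(x)\le\alpha^{2k-2}$. In case (F) with $x\notin\cX$, its left side is at
most $v(x)+\beta/(\alpha-1)\le0$.

In case (C), apply~\eqref{eq:weighted} to $(N-1,k',X_1)$. There the
coefficient $\alpha^{k'+\ind_{\cT}(X_1)}$ is at most $\alpha^{k'+1}$. The
drift term is at least $\Lambda(\beta,\ell-1)$, since $\Lambda(\beta,\cdot)$
is nondecreasing and $\min\{k'-\ind_{\cT}(X_1),N-1\}\ge\ell-1$. Taking
expectations and using the barrier condition and~\eqref{eq:step}, we get
\[
\alpha v(x)+\beta+\Lambda(\beta,\ell-1)
\le\alpha^{k'+1}p+M\alpha^{2k'-1-N}(1-p).
\]
Multiply by $\rho(x)/\alpha=\alpha^{2(k-k')-1}$. The right side becomes that
of~\eqref{eq:weighted}. The left side becomes
$\rho(x)\big(v(x)+\Lambda(\beta,\ell)\big)\ge\rho(x)v(x)+\Lambda(\beta,\ell)$.
\qed
\end{proof}

\begin{corollary}[Infinite Horizon; Corollary 2 of~\cite{xwo}]
Under the hypotheses of Theorem~\ref{thm:weighted}, for all $k\ge1$ and
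$x\in\tX$,
\[
p_\infty^k(x)\ge
\frac{\rho(x)v(x)+\Lambda(\beta,k')}{\alpha^{k+\ind_{\cT}(x)}}.
\]
\end{corollary}

\begin{proof}
Let $N\to\infty$ in~\eqref{eq:weighted}. \qed
\end{proof}

\section{Illustrating Examples}
\label{sec:ex}

Two examples show the effect of Remarks~\ref{rem:upper} and~\ref{rem:lower}.
Both use the scalar system $X_{t+1}=0.5X_t+d_t$ with $X_0=0$ and
$\tX=\mathbb{R}$.

\begin{example}[Upper Bounds over Long Horizons]
We take the data of Example~1 in~\cite{xwo}: $d_t$ is uniform on
$\{-0.1,0.1\}$, $\cX=[-4,4]$, $\cT=[2,3]$, $v(x)=(x/2)^4$, $\alpha=0.9$ and
$\beta=0.0002$. The barrier condition of Theorem~\ref{thm:upper} holds, since
$\widetilde v\le v$ and, by convexity,
\[
v(0.5x+d_0)\le\tfrac12v(x)+\tfrac12v(2d_0)=\tfrac12v(x)+0.00005 .
\]
For $k=1$, the bound~\eqref{eq:upper} is about $0.045$ at $N=30$ and exceeds
$1$ at $N=100$. With the same barrier, \eqref{eq:capped} gives $0.006$ and
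$0.02$.
\end{example}

\begin{example}[Lower Bounds for a Leaky Target]
Let $\cX=\cT=[-1,1]$. Let $d_t=2$ with probability $\varepsilon\in(0,1)$ and
$d_t=0$ otherwise. Then $p_\infty^k(0)=(1-\varepsilon)^{k-1}$. This tends to
$0$ as $k\to\infty$, so no barrier yields a positive bound through
Corollary~\ref{cor:lower}. However, $v=\ind_{\cT}$ satisfies the hypotheses of
Theorem~\ref{thm:lower} with $\alpha=2$ and $\beta=-2\varepsilon$,
and~\eqref{eq:leaky} gives $p_\infty^k(0)\ge1-k\varepsilon$.
\end{example}

\section{Conclusion}
\label{sec:con}

We have proved the three occupation-time theorems of~\cite{xwo}, with their
infinite-horizon versions, by induction on the horizon for the original
system. The barrier condition carries the induction step, while the target and
sink conditions handle immediate success and exit from the safe set. A
different drift term can be tested by rechecking the same three cases, as the
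two remarks show. It remains to be seen whether the continuous-time bounds
of~\cite{xo} admit an equally direct treatment.

\end{document}
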